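\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Data}{\mathcal{D}}
\newcommand{\NN}{\mathcal{N}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}

\title{Blind spots in training of deep tanh networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An example of a bad local minimum shows that training of a neural network can
fail. It does not show that training will fail, since a random initialization
may avoid the minimum. We construct datasets on which it does fail. Take a
fully connected tanh network of any depth, with hidden layers of any widths at
least two, and any labelled set $S$ whose convex hull avoids the origin and
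which contains both labels. Add two examples and repeat one of them $M$ times.
For almost every initialization and all large $M$, gradient descent on the
cross-entropy loss, with a small enough step, converges to a constant
prediction on $S$. The weights run to a suboptimal point at infinity. Three
distinct inputs are enough, and they may be linearly separable. Hence no
amount of width, depth or training time can replace assumptions on the data in
a convergence theorem for these networks.
\end{abstract}

\section{Introduction}

Neural networks are trained by local descent on a non-convex function, and they
usually end up fitting their data. It is natural to look for the reason in the
networks themselves. Perhaps a large model has no bad minima. Perhaps it has
some, but a random initialization is unlikely to lead to them. Either
explanation would give a guarantee that holds for every dataset the model is
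able to fit.

\'Swirszcz, Czarnecki and Pascanu \cite{SCP} doubted this, and proposed that
good behaviour of learning depends on the structure of the data. They found a
finite bad minimum of a $2$-$2$-$1$ sigmoid network, observed that training
often stalls on the way to infinity, and described \emph{blind spots} of
rectifier networks, where saturated units force a constant output. Examples of
this kind refute the first explanation. They leave the second standing, because
the bad weights are chosen by hand. Moreover, a smooth unit is never completely
saturated, so given enough time it might always recover.

In this paper we refute the second explanation for tanh networks of every depth
and width. We show that these networks have blind spots which gradient descent
never leaves. We then show that one frequent example steers \emph{almost every}
initialization into such a blind spot. All layers are trained, there is no
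regularization, and the initial weights need not be small or large.

\section{Literature Review}

On the positive side, Gori and Tesi \cite{GT} showed that networks with one
hidden layer have no bad local minima on linearly separable data. Sufficiently
wide networks have no suboptimal valleys or basins \cite{VBB,LDS}, although
suboptimal local minima may remain \cite{DLS}. Convergence of training is known
when the width is large in terms of the data \cite{Du} and, under additional
hypotheses, at infinite width \cite{CB}. Our quantifiers come in the other
order: the network is fixed first.

The closest negative results concern shallow rectifier models. Failure from a
random start was proved for narrow networks \cite{BGMS}, for a single neuron
under a suitably chosen input distribution \cite{YS}, for two-layer networks
with zero initial biases \cite{HS}, and, on three points, for two-layer
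networks with small initial weights \cite{BF}. Hardness results such as
\cite{Sh} bound the training time from below in high dimension, and do not
concern the infinite-time limit. We know of no earlier proof of permanent
failure from almost every initialization for smooth networks of arbitrary
depth and width.

Minima at infinity of the $2$-$2$-$1$ XOR network were described in \cite{SB}.
Kranz et al.\ \cite{KGDJ} prove that gradient flow on a smooth network either
converges, or diverges while the loss tends to an asymptotic critical value.
Joudaki et al.\ \cite{Jou} explain loss of plasticity by invariant manifolds of
frozen and cloned units. Their frozen units are assumed to have zero
derivative, and stability is studied experimentally. We prove that a region of
almost frozen, almost cloned units is reached and is never left. That dominant
features or classes can suppress the others is known as gradient starvation
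\cite{Pez} and, in a model with norm constraints, as minority collapse
\cite{Fang}.

Corollary~\ref{cor:single} below is a nonlinear counterpart of the alignment of
layers in deep linear networks \cite{JT}. Lemma~\ref{lem:null} plays the role
of the saddle avoidance theorem of \cite{LSJR}. Our saddles lie at infinity, so
we carry out the standard invariant cone argument directly.

\section{Examples of datasets that are never learned}

\subsection{Constructing the example}

We first describe the mechanism informally. The dataset has three parts.

A frequent positive example $a$ dominates the beginning of training. It
saturates the layers one after another, from the output down, and makes the
network increasing in the direction of $a$.

The set $S$ lies beyond $a$ in that direction. Its negative examples should
receive lower outputs than $a$, and they receive higher ones. The quickest way
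to reduce this discrepancy is to saturate the units further, so that $a$ and
$S$ become harder to tell apart.

The network could still escape by reversing the sign of an output weight. A
single negative example $a^-$ on the opposite side prevents this. It is
classified correctly, and the growth of its margin keeps all output weights
large.

\subsection{The example}

The network has inputs $x\in\RR^d$ and hidden layers $1,\dots,L$ of widths
$n_1,\dots,n_L\ge2$, where $L\ge1$. Layer $L+1$ is a single linear unit. We
write $n=n_L$, and $k\to j$ if the hidden unit $k$ lies in the layer directly
below the unit $j$. The \emph{row} $r_j$ consists of the incoming weights
$W_{jk}$ and the bias $b_j$. Put
\[
z_j=r_j\cdot\tilde h,\qquad h_j=\tanh z_j,\qquad u_j=1-h_j,
\]
where $\tilde h$ is the vector of activations of the previous layer with a $1$
appended. For the first layer it is $\tilde x=(x,1)$. The output is
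$f=z_{\rm out}$, and the output weights are also denoted by $v_k$. With
$D_j=\partial f/\partial z_j$, backpropagation reads
\begin{equation}\label{eq:bp}
\nabla_{r_j}f=D_j\tilde h,\qquad D_k=(1-h_k^2)\sum_jW_{jk}D_j .
\end{equation}
The vector of all weights and biases is $\theta$. Labels are $y=\pm1$, the loss
is $\Loss(\theta)=\sum\log(1+e^{-yf(x)})$, and $\sigma(z)=(1+e^{-z})^{-1}$.
Gradient flow is the equation $\dot\theta=-\nabla\Loss$.

\begin{defin}
Let $a,a^-\in\RR^d$, and let $S$ be a finite set of labelled points, at least
one of them negative. The triple $(a,a^-,S)$ is \textbf{admissible} if
\[
a^-\cdot a<-1\qquad\text{and}\qquad (x-a)\cdot a>0\quad\text{for all }x\in S .
\]
The dataset $\Data_M$ consists of $M$ copies of $(a,+1)$, the example
$(a^-,-1)$, and $S$. We write $S_+$ for the set of positive examples in $S$.
\end{defin}

\begin{thm}\label{thm:main}
Fix any architecture as above and any admissible triple. For Lebesgue almost
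every $\theta_0$ there is $M_0$ such that the following holds for all
$M\ge M_0$. Gradient flow on $\Data_M$ started at $\theta_0$, and gradient
descent with any sufficiently small constant step, satisfy
\begin{equation}\label{eq:fail}
f(a^-)\to-\infty,\qquad
\sigma(f(x))\to\frac{M+|S_+|}{M+|S|}\quad\text{for all }x\in S\cup\{a\}.
\end{equation}
In particular, from some time on every negative example in $S$ is
misclassified.
\end{thm}

The proof occupies Sections \ref{sec:single} and \ref{sec:blind}.

\begin{rem}
By Fatou's lemma, if $\theta_0$ is drawn from any distribution with a density,
then gradient flow satisfies \eqref{eq:fail} with probability tending to $1$ as
$M\to\infty$.
\end{rem}

\begin{rem}
Admissibility is an open condition. Suitable $a$ and $a^-$ exist whenever the
convex hull of $S$ avoids the origin, for instance when $S$ consists of nonzero
vectors of pixel intensities. Take for $a$ a short vector in a separating
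direction, and put $a^-=-2a/|a|^2$.
\end{rem}

\subsection{The flattened XOR and other targets}

The map $x\mapsto10x-(1,8)$ takes the flattened XOR of \cite{SCP} to the
admissible triple
\[
a=(1,-2),\quad a^-=(-1,2),\quad S=\{((5,-6),-1),\ ((9,-8),+1)\}.
\]
The ordinary XOR on the vertices of a square is admissible as well:
\[
a=(1,0),\quad a^-=(-2,4),\quad S=\{((5,3),-1),\ ((2,7),+1)\}.
\]
On these datasets, and on any dataset with three distinct inputs, every one of
our architectures has $\inf\Loss=0$. Indeed, two first-layer units cut out a
strip that separates the classes, and later layers can copy these two units.
The limit in \eqref{eq:fail} is therefore suboptimal.

In fact the target hardly matters.

\begin{cor}\label{cor:concept}
Let $d\ge2$ and let $y:\RR^d\to\{\pm1\}$ be non-constant on
$\RR^d\setminus\{0\}$. There are three points, labelled by $y$, with the
following property. For every architecture and almost every initialization, if
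the first point is repeated sufficiently often, then gradient flow
misclassifies one of the three from some time on.
\end{cor}

\begin{proof}
For $a\ne0$ consider the half-spaces $\{x\cdot a<-1\}$ and
$\{(x-a)\cdot a>0\}$. If for some $a$ both contain a point with label $-y(a)$,
we apply Theorem~\ref{thm:main}, negating the labels and the output row if
necessary. Otherwise the class of each $a\neq0$ contains a half-space with
normal $\pm a$. Disjoint half-spaces have parallel normals, so any two nonzero
points with different labels are parallel. Fix two such points. A point off
their line differs in label from one of them, a contradiction.
\end{proof}

This includes linear threshold functions, which logistic regression fits on
every finite sample.

\section{Training on a single example}\label{sec:single}

In this section everything is evaluated at the input $a$, and $\theta(\tau)$
solves
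\begin{equation}\label{eq:ascent}
d\theta/d\tau=\nabla f .
\end{equation}
Up to a change of time, this is training on $(a,+1)$ alone. Solutions exist for
all $\tau\ge0$, because the velocity of each layer is bounded by a polynomial
in the weights above it. Positive constants $c,C$ may depend on the trajectory.

A \emph{flip} negates the row and the outgoing weights of one hidden unit. It
is an orthogonal map that preserves the network function, so it commutes with
all the dynamics in this paper.

Let $s_\ell$ be the mean bias of layer $\ell$. For a given layer, of width $m$,
let $\mu$ and $\bar z$ be the means of $D_j$ and $z_j$ over the layer, and put
\[
\delta_j=\frac{D_j}{\mu},\qquad Y_j=z_j-\bar z,\qquad
G=-\frac m2\log\Big(\frac1m\sum_je^{-2z_j}\Big),\qquad
\gamma_j=\frac{\partial G}{\partial z_j}=\frac{me^{-2Y_j}}{\sum_ie^{-2Y_i}} .
\]

\begin{defin}
Layer $\ell$ is \textbf{synchronized} if its $D_j$ are eventually positive,
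$s_\ell\to\infty$, and
$|\delta-\gamma|(1+|\phi|)^N=O(e^{-cs_\ell})$ for every $N$, where $\phi$
denotes the parameters of layers $1,\dots,\ell$.
\end{defin}

The output layer is synchronized, with $\delta=\gamma=1$ and
$s_{L+1}=\tau+O(1)$. The next lemma passes this property downwards.

\subsection{Saturation, layer by layer}

\begin{lem}\label{lem:layer}
Let layer $\ell$ be synchronized and write $s=s_\ell$. Then its rows stay
within a bounded distance of their mean $\bar r$, and $d\bar r/ds=\tilde h$.
If $\ell\ge2$, let $X_k$ be the mean of $W_{jk}$ over the units $j$ of this
layer, and let $\psi$ denote the parameters of the layers below it. After flips
in layer $\ell-1$:
\begin{itemize}
\item[i)] each unit $k$ of layer $\ell-1$ either \textbf{escapes}, meaning
$X_k=s+O(1)$, or \textbf{lingers}, meaning $X_k\to0$;
\item[ii)] $|\psi|=O(\log s)$;
\item[iii)] the vector $Y$, the numbers $X_k,z_k$ for lingering $k$, and the
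numbers $su_k$ for escaping $k$ are all $O(s^{-1/3})$;
\item[iv)] if no unit lingers, then $u_k=O(s^{-2})$ in layer $\ell-1$, and that
layer is synchronized.
\end{itemize}
\end{lem}

\begin{proof}
Since $ds/d\tau=\mu>0$ eventually, we use $s$ as time and denote $d/ds$ by a
prime. Then $r_j'=\delta_j\tilde h$, so $\bar r'=\tilde h$ and $X_k'=h_k$.
Moreover $\phi'=\sum_j\delta_j\nabla z_j$ differs from $\nabla G$ by a term
which is $O(e^{-cs})$ even after multiplication by a polynomial in $|\phi|$.

As a function of $z$, $G$ is concave and $G(0)=0$. Put $P=m\bar z-G=-G(Y)$.
Jensen's inequality gives $P\ge0$, and concavity gives $\gamma\cdot Y\le-P$.
Hence
\[
\Big(\frac12\sum_j|r_j-\bar r|^2\Big)'=\delta\cdot Y\le O(e^{-cs}),
\]
which proves the first claim. It follows that $Y$ is bounded, so
$P\le C|Y|^2$ and $|\gamma-\mathbf 1|\ge c|Y|$.

\smallskip\noindent\textbf{A Lyapunov function.}
Let $\ell\ge2$, and let $h$ be the vector of activations of layer $\ell-1$.
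Since $\sum_j\gamma_j=m$,
\begin{align*}
G'&=(m+|\gamma-\mathbf 1|^2)(1+|h|^2)+|\nabla_\psi G|^2+O(e^{-cs}),\\
\partial G/\partial b_k&=(1-h_k^2)\Big(mX_k+\sum_j(\gamma_j-1)(W_{jk}-X_k)\Big).
\end{align*}
The numbers $W_{jk}-X_k$ are bounded. Therefore, for some $c_0>0$,
\[
|\gamma-\mathbf 1|^2+|\nabla_\psi G|^2\ge2c_0\NN,\qquad
\NN:=|Y|^2+|\nabla_\psi G|^2+\sum_kX_k^2(1-h_k^2)^2 .
\]
For $C^1$ functions $\chi_k$ define
\[
\Psi=m\sum_k\chi_k(X_k)+ms-G=P+m\sum_k\big(\chi_k(X_k)-X_kh_k\big).
\]
The formulas above give
\begin{equation}\label{eq:lyap}
\Psi'\le m\sum_k\Big(\frac{d\chi_k}{dX}(X_k)-h_k\Big)h_k-2c_0\NN+O(e^{-cs}).
\end{equation}

\smallskip\noindent\textbf{The dichotomy.}
Take all $\chi_k$ equal to an even function $\chi$ with
$d\chi/dX=(1-\kappa/X^2)_+$ for $X>0$, where $\kappa=m/(4c_0)$. If
$X_kh_k\le0$, the $k$-th summand in \eqref{eq:lyap} is at most $-h_k^2$.
Otherwise it is at most
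\[
(1-|h_k|-\kappa/X_k^2)_+\le X_k^2(1-h_k^2)^2/(4\kappa).
\]
As $\chi(X)\ge|X|-C$, the function $\Psi$ is bounded below. Thus $\NN$ and
$h_k^2\mathbf 1_{\{X_kh_k\le0\}}$ are integrable. Consequently, for each
$\eta>0$, the set of times at which $|X_k|\ge\eta$ and
$h_k\operatorname{sign}X_k\le\frac12$ has finite measure.

Suppose $X_k\not\to0$. For some $\eta$ we then have $|X_k|\ge2\eta$ at a time
after which that set has measure less than $\eta$. Flip the unit so that
$X_k>0$ at this time. Since $X_k'=h_k\ge-1$, the value $X_k$ never drops to
$\eta$, and $X_k\ge s/2-C$. Outside a set of finite measure,
$u_k\le\sqrt\NN/X_k$. So $u_k$ is integrable by the Cauchy--Schwarz inequality,
and $X_k=s+O(1)$. This proves i).

\smallskip\noindent\textbf{The rates.}
Now take $\chi_k(X)=X$ for escaping units and $\chi_k=0$ for lingering ones.
Put $\NN_1=\NN+\sum_{\rm lingering}h_k^2$. For escaping units
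$u_kh_k\le1-h_k^2\le C\sqrt\NN/s$, so \eqref{eq:lyap} yields
\[
\Psi'\le-c\NN_1+C/s^2 .
\]
Hence $\Psi$ is bounded above. For escaping units, $X_ku_k$ is therefore
bounded and $h_k\to1$. At late times the quantities $|Y|$, $|X_k|$ and $|h_k|$
($k$ lingering), and $X_ku_k$ ($k$ escaping) are thus bounded and at most
$C\sqrt{\NN_1}$. So $|\Psi|\le C\sqrt{\NN_1}$. For a large constant $C_1$, the
function $\Psi_*=\Psi+C_1/s$ satisfies
\[
\Psi_*'\le-c(\NN_1+s^{-2})\le-c_1\Psi_*^2 .
\]
It cannot become negative, for it would then blow up in finite time. We obtain
\begin{equation}\label{eq:tail}
0\le\Psi_*\le C/s,\qquad\int_s^\infty\NN_1\le C/s .
\end{equation}
By Cauchy--Schwarz, $\psi$ moves by $O(1)$ during $[s,2s]$, which gives ii).

During $[s,s+1]$ both $\psi$ and $r_j-\bar r$ move by $O(s^{-1/2})$. By ii),
the $z_k$ of layer $\ell-1$, and hence also $Y$, move by
$O(s^{-1/2}\log^Cs)$. The interval contains a time with $\NN_1=O(1/s)$. Together
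with $X_k'=h_k$, this gives iii).

If no unit lingers, then $mX_ku_k\le\Psi\le C/s$, so $u_k=O(s^{-2})$. By
\eqref{eq:bp},
\[
D_k=\mu(1-h_k^2)\sum_j\delta_jW_{jk}=4\mu ms\,e^{-2z_k}(1+O(1/s)).
\]
In layer $\ell-1$ we therefore have $D_k>0$ and $|\delta-\gamma|=O(1/s)$. This
is the required estimate, because $s_{\ell-1}\le|\psi|=O(\log s)$. Finally, if
the eventually increasing function $s_{\ell-1}$ were bounded, the rows of layer
$\ell-1$ would be bounded by \eqref{eq:bp}, contradicting $u_k\to0$.
\end{proof}

\subsection{Lingering is exceptional}

We need a formula for the Hessian. For a direction $\xi$ in the weight space,
let $\xi_{jk}$ be its component along $W_{jk}$ and put
$\zeta_k=\nabla z_k\cdot\xi$. Differentiating the network twice gives
\begin{equation}\label{eq:hess}
\nabla^2f[\xi,\xi]=\sum_{k\ \rm hidden}T_k,\qquad
T_k=-2h_kD_k\zeta_k^2+2(1-h_k^2)\zeta_k\sum_jD_j\xi_{jk}.
\end{equation}
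Suppose that $D_j>0$ and $W_{jk}\ge w>0$ whenever $k\to j$. By \eqref{eq:bp},
the second term is at most $2D_k|\zeta_k||\xi|/w$ in absolute value. If also
$h_k\ge\frac12$, completing the square gives
\begin{equation}\label{eq:onesided}
T_k\le D_k|\xi|^2/w^2 .
\end{equation}

Apply Lemma~\ref{lem:layer} from the output downwards, until either the first
layer is reached or a lingering unit is found.

\begin{lem}\label{lem:null}
The set of initial points for which a lingering unit is found has measure zero.
\end{lem}

\begin{proof}
There are finitely many choices of flips, of the layer $\ell-1$ in which the
process stops, and of the nonempty set $I$ of its lingering units. Fix them,
and let $s,m,\mu,\delta,\gamma,Y$ refer to layer $\ell$. Consider the function
of the weights
\[
U=(X,Z,Y),\qquad X=(X_k)_{k\in I},\quad Z=(z_k)_{k\in I}.
\]
Let $\Sigma_N$ be the closed set of initial points for which $s\ge1$ and
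$|U|\le Ns^{-1/3}$ at all times $\tau\ge N$. By Lemma~\ref{lem:layer}, every
trajectory of the fixed type starts in $\Sigma_N$ for some integer $N$. Fix one
such trajectory $\theta$. By Lebesgue's density theorem, it suffices to show
that $\theta(0)$ is not a density point of $\Sigma_N$.

\smallskip\noindent\textbf{Estimates near the trajectory.}
We work on the ball of radius $s^{-1/4}$ around $\theta(\tau)$, for large
$\tau$, with all $s_i$ evaluated at the centre. Call a function on this ball
\emph{tame} if it and its gradient are $O(\log^Cs)$. Write $g_1\approx g_2$ if
$s^{1/4}(g_1-g_2)$ is tame.

Below layer $\ell$, the $z_k$ and their gradients are tame by
Lemma~\ref{lem:layer} ii). These $z_k$ therefore vary by $o(1)$ on the ball.
The products $W_{jk}(1-h_k^2)$ with $j$ in layer $\ell$ or above are bounded at
the centre. By induction upwards they stay bounded on the ball, and
$|\nabla z_j|=O(\log^Cs)$ for every unit. In particular $U$ is tame and
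$|U|=O(s^{-1/4}\log^Cs)$. So any smooth function of $U$ vanishing to second
order at $0$ is $\approx0$. For escaping $k$ in layer $\ell-1$, we have
$1-h_k^2\approx0$ and $X_k(1-h_k^2)\approx0$.

In layer $\ell$ and above, $D_j$ is a sum of products of weights exceeding $1$
and factors $1-h^2$. Hence $|\nabla\log D_j|$ and $|\nabla\log\mu|$ are
$O(\log^Cs)$. If $\ell\le L$ and $j$ lies in layer $\ell$, then
\[
D_j=4e^{-2z_j}s_{\ell+1}\Big(\sum_iD_i\Big)\cdot(1+e^{-2z_j})^{-2}
\Big(1+\frac{\sum_iD_i(W_{ij}-s_{\ell+1})}{s_{\ell+1}\sum_iD_i}\Big),
\]
where $i$ runs over layer $\ell+1$. The last two factors are $\approx1$,
because $e^{-2z_j}=O(s_{\ell+1}^{-2})$ and $s_{\ell+1}\ge e^{cs}$. Thus
$\delta\approx\gamma\approx\mathbf 1-2Y$. This is trivially true for
$\ell=L+1$ too.

Let $B=(W_{jk}-X_k)$, with $j$ in layer $\ell$ and $k\in I$. This matrix is
bounded. By \eqref{eq:bp}, $D_k/\mu\approx0$ for escaping $k$, and
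$(D_k/\mu)_{k\in I}\approx mX-2B^TY$. Let $\Theta$ be the Gram matrix of
$(\nabla z_k)_{k\in I}$. It is tame, and because of the biases $b_k$ it
dominates the identity. The derivative of $U$ along the vector field
$\nabla f/\mu$ is therefore $\approx\Gamma U$, where the tame matrix $\Gamma$
is given by
\[
\Gamma U=\big(Z,\ \ \Theta(mX-2B^TY),\ \ -2|\tilde h|^2Y+B\Theta(mX-2B^TY)\big).
\]
For the quadratic form $Q(U)=mX\cdot Z-|Y|^2$ and every vector $U$,
\begin{equation}\label{eq:Q}
\nabla Q(U)\cdot\Gamma U=m|Z|^2+4|\tilde h|^2|Y|^2
+(mX-2B^TY)\cdot\Theta(mX-2B^TY)\ge c|U|^2 .
\end{equation}

We next bound the terms of \eqref{eq:hess} on the ball. Let $k$ lie in a hidden
layer $i\ge\ell$. In layers $\ell,\dots,i-1$ we have $|z|=O(\log s_i)$, so the
factors $1-h^2$ there are at least $s_i^{-C}$. Hence $D_k\le s_i^C\mu$. Since
$s_{i+1}\ge e^{cs_i}$, inequality \eqref{eq:onesided} gives
$T_k\le o(\mu)|\xi|^2$. Below layer $\ell$ we have
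$D_k=O(\mu s^{-1/4}\log^Cs)$. There all terms are $o(\mu)|\xi|^2$, except for
the second term of $T_k$ with $k\in I$. Altogether
\begin{equation}\label{eq:hessball}
\nabla^2f[\xi,\xi]\le2m\mu\sum_{k\in I}(\nabla z_k\cdot\xi)(\nabla X_k\cdot\xi)
+o(\mu)|\xi|^2 .
\end{equation}

\smallskip\noindent\textbf{The cone.}
Let $\hat\theta$ be another trajectory. Put $\xi=\hat\theta-\theta$ and
$\hat U=U(\hat\theta)-U(\theta)$, at equal times $\tau$. Primes denote
derivatives with respect to $s(\theta(\tau))$. While $|\xi|\le s^{-1/4}$, the
estimates above and the mean value theorem give
\[
\hat U'=\Gamma(\theta)\hat U+o(|\xi|),\qquad
(|\xi|^2)'\le C|\hat U|^2+o(|\xi|^2).
\]
In the first formula we used that $\mu(\hat\theta)/\mu(\theta)-1$ and
$\Gamma(\hat\theta)-\Gamma(\theta)$ are $O(|\xi|\log^Cs)$, and that they
multiply quantities of size $O(s^{-1/4}\log^Cs)$.

Let $J=Q(\hat U)-\eta|\xi|^2$. When $J>0$ we have
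$|\xi|^2\le C|\hat U|^2/\eta$. Choose $\eta$ small and then $\tau_0$ large. By
\eqref{eq:Q}, we get $J'\ge c|\hat U|^2\ge c_1J$ whenever $\tau\ge\tau_0$,
$J>0$ and $|\xi|\le s^{-1/4}$.

Suppose that $\hat\theta(0)\in\Sigma_N$, and that $J>0$ and $|\xi|<s^{-1/4}$ at
time $\tau_0$. While $\hat\theta$ stays in the ball, $J$ stays positive and
$|\hat U|\le3Ns^{-1/3}$, so $|\xi|\le CN\eta^{-1/2}s^{-1/3}$. For large
$\tau_0$ it follows that $\hat\theta$ never leaves the ball. Then $J$ grows
exponentially although $\hat U\to0$, a contradiction.

It remains to see that many nearby points have $J>0$. Pick $k\in I$. Let
$\xi_0$ add $1$ to $b_k$ and to each $W_{jk}$, and subtract
$(W_{jk}-X_k)(1-h_k^2)$ from each $b_j$ in layer $\ell$. The derivative of $U$
along $\xi_0$ has $X_k$- and $z_k$-components equal to $1$ and all other
components zero. So $Q$ takes the value $m$ on it. Also $|\xi_0|\le C$,
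independently of $\tau_0$, and we may assume $\eta C^2<m$. Thus $J>0$ on a
truncated open cone with vertex $\theta(\tau_0)$. This cone misses the image of
$\Sigma_N$ under the time-$\tau_0$ map, which is a local diffeomorphism. So
$\theta(0)$ is not a density point of $\Sigma_N$.
\end{proof}

The two lemmata describe almost every trajectory.

\begin{cor}\label{cor:single}
For almost every solution of \eqref{eq:ascent}, after flips, all $s_\ell$ tend
to infinity and:
\begin{itemize}
\item every weight and bias of a layer $\ell\ge2$ equals $s_\ell+O(1)$;
\item every row of the first layer equals $s_1\tilde a+O(1)$;
\item for $\ell\le L$ we have $s_\ell=O(\log s_{\ell+1})$, and
$u_k=O(s_{\ell+1}^{-2})$ for all $k$ in layer $\ell$.
\end{itemize}
\end{cor}

\section{The blind spot}\label{sec:blind}

We return to the dataset $\Data_M$. Quantities written without an argument are
evaluated at $a$.

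\subsection{The blind spot is never left}

\begin{prop}\label{prop:trap}
Fix an architecture and an admissible triple. For every sufficiently small
$\varepsilon>0$ and every $K\ge2$ there is $R$ with the following property. Let
$M\ge1$. Suppose that $\theta(0)$ and numbers $A_j\ge R$, one for each hidden
or output unit, satisfy:
\begin{itemize}
\item[a)] $|r_j-A_j\tilde a|\le\varepsilon A_j$ in the first layer; in the other
layers every entry of $r_j$, except the output bias, is within
$\varepsilon A_j$ of $A_j$;
\item[b)] $u_k\le K/A_j^2$ whenever $k\to j$;
\item[c)] $A_k\le KA_j$ and $A_j\le KA_{\rm out}$ for all hidden $k$ and all
$j$ in layer $L$;
\item[d)] $|f(a)-\log M|\le K$ and $\log M\le(n+\frac54)A_{\rm out}$.
\end{itemize}
Then \eqref{eq:fail} holds for gradient flow, and for gradient descent with any
constant step at most $1/R$.
\end{prop}

\begin{proof}
Constants are now independent of $M$, $R$ and $t$, and $\asymp$ means equality
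up to such constant factors. The symbol $o(1)$ refers to $R\to\infty$,
uniformly in $M$ and $t$. We interpolate gradient descent linearly, so that in
both cases $\dot\theta=-\nabla\Loss(\theta)+\rho$, with $\rho=0$ for the flow.

Introduce a fictitious input $\infty$, at which all first-layer activations
equal $1$ and all first-layer $D_j$ and gradient components vanish. Write
$\Delta\Phi=\Phi(a)-\Phi(\infty)$. The residuals are
\[
p=M\sigma(-f(a)),\qquad q=\sigma(f(a^-)),\qquad e_x=y\sigma(-yf(x))\ \text{ for }
(x,y)\in S .
\]
With $\lambda=p+\sum_Se_x$, we have
\begin{equation}\label{eq:split}
\dot\theta=g+\lambda\nabla f(\infty)-q\nabla f(a^-)+\rho,\qquad
g=p\,\Delta\nabla f+\sum_Se_x\big(\nabla f(x)-\nabla f(\infty)\big).
\end{equation}
Let $E$ be the part of $\dot\theta-g$ in the hidden rows. For hidden $j$ put
$\pi_j=p\,\Delta D_j$, and let $\Pi=\sum_j\pi_j$. Let the numbers $A_j$ evolve
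by
\[
\dot A_j=\pi_j\quad(j\text{ hidden}),\qquad
\dot V=\frac{2q}{n+1},\quad\text{where }V=A_{\rm out}.
\]
Fix $K'>K$ with $(1+|S|)e^{1-K'}\le\frac14$. Consider the maximal time interval
on which
\begin{itemize}
\item[(B1)] all $A_j\ge R/2$, and a) holds with $3\varepsilon$ and the current
$A_j$;
\item[(B2)] $A_ju_k\le1$ whenever $k\to j$;
\item[(B3)] $|f(a)-\log M|\le K'$;
\item[(B4)] $\int_0^t|E|\le1$.
\end{itemize}
We show that for large $R$ all these inequalities remain strict, so that the
interval is $[0,\infty)$. Note that (B3) gives $p\asymp1$.

\smallskip\noindent\textbf{The hidden weights.}
By (B1), for a hidden unit $j$ in layer $\ell$,
\begin{equation}\label{eq:z}
z_j(a)=(1+O(\varepsilon))\kappa_\ell A_j,\qquad z_j(a^-)\le-cA_j,
\end{equation}
where $\kappa_1=|\tilde a|^2$ and $\kappa_\ell=n_{\ell-1}+1$ for $\ell\geq2$.
The second estimate uses $a^-\cdot a<-1$ in the first layer and
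$n_{\ell-1}\ge2$ afterwards. For $x\in S$, admissibility gives
$z_j(x)\ge z_j(a)+cA_j$ in the first layer. So $u_j(x)\le o(1)u_j(a)$ there.

We claim that if $\Phi$ is $u_j$, $D_j$ or $D_ju_k$, with $j$ hidden and
$k\to j$, then
\begin{equation}\label{eq:convex}
0\le\Phi(x)-\Phi(\infty)\le o(1)\,\Delta\Phi\qquad(x\in S).
\end{equation}
Regard $\Phi$ as a function of the vector of first-layer values $u$, ranging
coordinatewise between $0$ and $u(a)$. All weights above the first layer are
positive, and $1-\tanh$ and $1-\tanh^2$ are decreasing and convex on
$[1,\infty)$. Sums and products of nonnegative, nondecreasing convex functions
of one variable are of the same kind. So $\Phi$ is nondecreasing in each
coordinate and convex along the segment from $0$ to $u(a)$, which gives
\eqref{eq:convex}. The one exception is $D_j$ in the first layer. There
\eqref{eq:convex} follows from monotonicity and $u_j\le1-h_j^2\le2u_j$.

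Since $-\frac{d}{dz}\log(1-\tanh^2z)\ge1$ for $z\ge1$, a hidden unit above the
first layer has $D_j(a)/D_j(\infty)\ge\exp(z_j(\infty)-z_j(a))$. Therefore
\begin{equation}\label{eq:key}
\Delta D_j\ge D_j(\infty)\sum_kW_{jk}\Delta u_k .
\end{equation}
In particular
$\Delta(D_ju_k)=u_k\Delta D_j+D_j(\infty)\Delta u_k=o(1)\Delta D_j$. By
\eqref{eq:bp} and \eqref{eq:convex}, row $j$ of $g$ is thus
$\pi_j(\tilde a+o(1))$ in the first layer, and has entries $\pi_j(1+o(1))$ in
the other hidden layers. Also $\pi_j\ge0$, so $A_j\ge R$. With (B4), we
conclude that the hidden rows satisfy a) with $2\varepsilon$.

For $j$ in layer $L$ we have $\pi_j=pv_j\Delta(1-h_j^2)\asymp V\Delta u_j$.
Hence the output row of $g$ is $O(\Pi/V)$.

\smallskip\noindent\textbf{Saturation.}
For $k$ below layer $L$, formula \eqref{eq:bp} gives
\[
\pi_k=(1-h_k^2)\sum_jW_{jk}\pi_j+p\,\Delta(1-h_k^2)\sum_jW_{jk}D_j(\infty).
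\]
Using $0\le\Delta(1-h_k^2)\le2\Delta u_k$, (B2) and \eqref{eq:key}, we get
\begin{equation}\label{eq:pi}
c\,u_k\sum_{j:\,k\to j}A_j\pi_j\le\pi_k\le C\sum_{j:\,k\to j}\pi_j .
\end{equation}

Let $k$ be any hidden unit. By (B2), $\nabla z_k$ is bounded. Row $k$ of $g$
contributes at least $\pi_k/2$ to $\dot z_k$, and the lower rows contribute
nonnegative amounts. So $\dot z_k\ge\pi_k/2-C|E|$. The function
$H_k=\exp(2z_k+2C\int_0^t|E|)$ therefore satisfies $\dot H_k\ge\pi_kH_k$, and
$H_k\asymp1/u_k$ by (B4). If $k\to j$ with $j$ hidden, then \eqref{eq:pi} also
gives $\dot H_k\ge cA_j\dot A_j$. Integrating, and using b),
\begin{equation}\label{eq:sat}
u_k(t)\le Cu_k(0)e^{-(A_k(t)-A_k(0))},\qquad
u_k\le C/A_j^2\quad(k\to j,\ j\text{ hidden}).
\end{equation}
So (B2) is strict for hidden $j$.

\smallskip\noindent\textbf{Logarithmic growth.}
Let $i,j$ lie in layer $L$. If $L=1$, then $\Delta u_j=u_j$. If $L\ge2$, then
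$z_j(\infty)-z_j(a)$ is bounded by (B2), so
$\Delta u_j\asymp u_jA_j\sum_{k\to j}\Delta u_k$. In either case $A_j\ge2A_i$
implies, by \eqref{eq:z}, that $\pi_j\le CA_je^{-cA_j}\pi_i\le\pi_i$. Hence
$A_j/A_i$ never exceeds $K$. By c) and \eqref{eq:pi}, $A_k\le CA_j$ for every
hidden $k$.

In the first layer, $\Delta u_k=u_k\ge e^{-CA_j}$. Passing to each higher layer
loses at most another factor of this form. So $\dot A_j=\pi_j\ge e^{-CA_j}$. In
the other direction, $\dot V\le1$, b) and \eqref{eq:sat} give
$\pi_j\le CVu_j\le C(1+t)e^{-(A_j(t)-A_j(0))}$. Integrating both inequalities
and using \eqref{eq:pi},
\begin{equation}\label{eq:A}
A_j\ge c\log(2+t)\quad(j\text{ in layer }L),\qquad
\int_0^t\Pi\le C\log(2+t).
\end{equation}

By \eqref{eq:z}, $f(a)-f(a^-)=2nV(1+O(\varepsilon))$. Since $n\ge2$, conditions
d) and (B3) imply $-3nV\le f(a^-)\le-V/2$. Thus
$\frac12e^{-3nV}\le q\le e^{-V/2}$, and
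\begin{equation}\label{eq:V}
c\log(2+t)\le V\le V(0)+2\log(1+t).
\end{equation}
In particular $A_k\le CV$ for all $k$.

For $j$ in layer $L$ we now have $u_j\le C\min(V(0)^{-2},(1+t)^{-c})$. With
\eqref{eq:V} this gives $Vu_j\le o(1)(1+t)^{-c}$, for a smaller $c$. So (B2) is
strict for the output unit too. Moreover, for all hidden $k$,
\begin{equation}\label{eq:D}
D_k(x)\le o(1)(1+t)^{-c}\quad(x\in S\cup\{a,\infty\}),\qquad
D_k(a^-)\le V^C(1+t)^{-c},
\end{equation}
where we may take $c\le1$. Also
\begin{equation}\label{eq:blind}
0\le f(x)-f(a)\le\sum_jv_ju_j\le o(1)(1+t)^{-c}\qquad(x\in S).
\end{equation}

\smallskip\noindent\textbf{The error terms.}
Call a nonnegative function \emph{slow} if its integral over $[0,t]$ is at most
$C\log(2+t)$. Integration by parts shows that a slow function times
$(1+t)^{-c}$ has bounded integral. By \eqref{eq:A} and \eqref{eq:V}, both $\Pi$
and $q$ are slow. Since $q\le e^{-V/2}$, we have $qV^C\le o(1)q^{1-c/2}$.
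Distinguishing whether $q$ exceeds $1/(1+t)$, we get
\[
q_*:=qV^C(1+t)^{-c}\le o(1)\Big(q+\frac1{1+t}\Big)(1+t)^{-c/2}.
\]
Hence $\int q_*=o(1)$. The function $F=\Pi+q+q_*$ is slow and is $o(1)$. By
\eqref{eq:split} and \eqref{eq:D}, $|\nabla\Loss|\le C(|\lambda|+F)$.

For gradient descent we must also bound $\rho$. By \eqref{eq:hess} and
\eqref{eq:D}, $\nabla^2f(x)=O((1+t)^{-c})$ for $x\in S\cup\{a\}$. At $a^-$ the
same holds up to a power of $V$, which the factor $q$ absorbs. So
$\nabla^2\Loss$ is bounded along the path, and its rows indexed by hidden
parameters are $O((1+t)^{-c})$. Now $\rho$ is the change of $\nabla\Loss$ since
the last iterate, and the step is at most $1/R$. Therefore
$|\rho|\le o(1)(|\lambda|+F)$, and the hidden part of $\rho$ obeys this bound
with an extra factor $(1+t)^{-c}$.

For $x\in S\cup\{a,\infty\}$, up to $o(1)$, the vector $\nabla f(x)$ has $n+1$
ones in the output row and zeros elsewhere. By \eqref{eq:split},
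\begin{equation}\label{eq:fdot}
\dot f(x)=(n+1+o(1))\lambda+O(F)\qquad(x\in S\cup\{a\}).
\end{equation}
We have $\dot\lambda=-M\sigma'(f(a))\dot f(a)-\sum_S\sigma'(f(x))\dot f(x)$ and
$M\sigma'(f(a))\asymp1$. Hence, almost everywhere,
\begin{equation}\label{eq:lambda}
\frac{d}{dt}|\lambda|\le-c|\lambda|+CF .
\end{equation}
So $|\lambda|$ is slow. Finally
$|E|\le o(1)(1+t)^{-c}(|\lambda|+F)+Cq_*$, which gives $\int|E|=o(1)$. Thus
(B4) is strict.

\smallskip\noindent\textbf{The output layer.}
If $f(a)=\log M+K'$, then \eqref{eq:blind} and the presence of a negative
example in $S$ give $\lambda\le(1+|S|)e^{-K'}-\frac12\le-\frac14$. If
$f(a)=\log M-K'$, then $p\ge\frac12$ and
$\lambda\ge p(1-|S|e^{1-K'})\ge\frac14$. By \eqref{eq:fdot}, neither endpoint
of (B3) can be reached.

It remains to check (B1) for the output weights. By \eqref{eq:split},
\[
\dot v_j=\lambda+q+o(1)(|\lambda|+F),\qquad
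\dot b_{\rm out}=\lambda-q+o(1)(|\lambda|+F).
\]
The error terms integrate to $o(V)$, by slowness and \eqref{eq:V}. The value
$f(a)=b_{\rm out}+\sum_jv_j+o(1)$ changes only by $O(1)$. Hence
$(n+1)\int_0^t\lambda+(n-1)\int_0^tq=o(V)$, and
\[
v_j(t)-v_j(0)=\frac2{n+1}\int_0^tq+o(V)=V(t)-V(0)+o(V).
\]
So the output weights satisfy a) with $2\varepsilon$.

All the estimates therefore hold for every $t\ge0$. By \eqref{eq:V},
$f(a^-)\to-\infty$. By \eqref{eq:D} we have $F\to0$, so \eqref{eq:lambda} gives
$\lambda\to0$. Since
\[
\lambda=M+|S_+|-M\sigma(f(a))-\sum_S\sigma(f(x)),
\]
estimate \eqref{eq:blind} yields \eqref{eq:fail}.
\end{proof}

\subsection{Almost every initialization is bad}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta^*(\tau)$ be the solution of \eqref{eq:ascent} starting at
$\theta_0$. For almost every $\theta_0$ it satisfies
Corollary~\ref{cor:single}, after flips. Constants may depend on $\theta_0$,
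but not on $M$.

Consider the unit ball around $\theta^*(\tau)$, for large $\tau$. By induction
over the layers, the products $W_{jk}u_k$ are bounded on it and each $z_k(a)$
varies by $O(1)$. So each $D_k(a)$ varies by a bounded factor. For $x\in S$ we
have $z_k(x)\ge z_k(a)>0$ for all hidden units. As in \eqref{eq:z}, all
activations at $a^-$ tend to $-1$, so $f(a^-)\le-\tau/2$. Hence on this ball
\[
f(a)=(n+1)\tau+O(1),\qquad|\nabla f(x)|\le C\ \ (x\in S),\qquad
q|\nabla f(a^-)|\le C .
\]
By \eqref{eq:onesided}, we also have
$\nabla^2f(a)[\xi,\xi]\le\beta(\tau)|\xi|^2$ there, with
\[
\beta=C\sum_{\ell\le L}s_{\ell+1}^{-2}\,\frac{ds_\ell}{d\tau}.
\]
This function is integrable, because $s_{\ell+1}\ge e^{cs_\ell}$. By
compactness, all these bounds extend to every $\tau\ge0$, with some integrable
$\beta\ge0$.

Now run gradient flow on $\Data_M$ from $\theta_0$, and change time by
$d\tau=p\,dt$. As long as $|\theta-\theta^*|\le1$,
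\[
\frac{d\theta}{d\tau}=\nabla f(a)+O(1/p),\qquad
\frac1p=\frac{1+e^{f(a)}}M\le\frac{Ce^{(n+1)\tau}}M .
\]
Gronwall's inequality gives
$|\theta-\theta^*|\le Ce^{(n+1)\tau}/M$. For a large constant $K_0$, this stays
below $\frac12$ until
\[
\tau_M=\frac{\log M-K_0}{n+1}.
\]
Since $p$ is bounded below up to that moment, it is reached at a finite
time $t$.

Put $A_j=s_\ell(\theta^*(\tau_M))$ for $j$ in layer $\ell$. These numbers tend
to infinity with $M$. By Corollary~\ref{cor:single}, conditions a)--d) hold on
the whole unit ball around $\theta^*(\tau_M)$, for any fixed $\varepsilon$,
some $K$ independent of $M$, and all large $M$. So Proposition~\ref{prop:trap}
applies to the flow. Gradient descent converges to the flow on bounded time
intervals as the step tends to zero, so for small steps it enters the same
ball. Finally, for $M>|S|$ the limit in \eqref{eq:fail} exceeds $\frac12$.
\end{proof}

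The repetitions are needed only to reach the blind spot. Removing them later
does not help.

\begin{cor}\label{cor:dedup}
For almost every $\theta_0$ and all large $M$ there is $T$ with the following
property. If gradient flow is run on $\Data_M$ for any time $t\ge T$ and is
then continued on $\Data_1$, it satisfies \eqref{eq:fail} with $M=1$.
\end{cor}

\begin{proof}
Run the preceding proof with $\varepsilon/2$ in place of $\varepsilon$. The
proof of Proposition~\ref{prop:trap} shows that at all later times a) holds
with $\varepsilon$, and c) holds with some constant. Condition b) holds for
hidden $j$ by \eqref{eq:sat}. It holds for the output unit at late times,
because $u_k\le C(1+t)^{-c}$ in layer $L$ while $V=O(\log t)$. Condition d)
holds for $\Data_1$ with the constant $K'+\log M$. Finally, all $A_j$ tend to
infinity: for the top two layers by \eqref{eq:A} and \eqref{eq:V}, and then
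downwards by \eqref{eq:sat} and \eqref{eq:z}. So at all late times the
proposition applies to $\Data_1$.
\end{proof}

\begin{rem}
If $|S|=1$, then $\Data_1$ consists of three equally weighted points. After
such a warm start the loss tends to $2\log2$, although its infimum is $0$.
\end{rem}

\section{Discussion}

Results on the absence of bad minima or valleys describe the paths that are
available to a network. Theorem~\ref{thm:main} concerns the path that gradient
descent takes. It covers arbitrarily wide networks and linearly separable data,
two settings in which the error surface is known to be well behaved. For tanh
networks this proves a strong form of the hypothesis of \cite{SCP}. By
Corollary~\ref{cor:concept}, even assumptions on the target function are not
enough to guarantee a perfect fit. A convergence theorem must also restrict
where the inputs lie or how often they occur.

The result is qualitative. Each layer grows only like the logarithm of the one
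above it, so our proof needs an $M_0$ of the size of a tower of exponentials in
the depth. The misclassified examples form a small fraction of $\Data_M$,
though not necessarily of $\Data_1$ in Corollary~\ref{cor:dedup}. We have not
treated initializations with exactly zero biases, stochastic or adaptive
methods, or weight decay. Logistic hidden units give the same error surface
after a linear change of weights, but a different gradient flow, and they are
not covered either. It would be interesting to know how much imbalance is
really needed, and which changes to the algorithm provably remove the blind
spot.

\begin{thebibliography}{99}

\bibitem{BF} E. Boursier and N. Flammarion. Early alignment in two-layer
networks training is a two-edged sword. arXiv:2401.10791.

\bibitem{BGMS} A. Brutzkus, A. Globerson, E. Malach and S. Shalev-Shwartz. SGD
learns over-parameterized networks that provably generalize on linearly
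separable data. arXiv:1710.10174.

\bibitem{CB} L. Chizat and F. Bach. On the global convergence of gradient
descent for over-parameterized models using optimal transport.
arXiv:1805.09545.

\bibitem{DLS} T. Ding, D. Li and R. Sun. Sub-optimal local minima exist for
neural networks with almost all non-linear activations. arXiv:1911.01413.

\bibitem{Du} S. Du, J. Lee, H. Li, L. Wang and X. Zhai. Gradient descent finds
global minima of deep neural networks. ICML, 2019.

\bibitem{Fang} C. Fang, H. He, Q. Long and W. Su. Exploring deep neural
networks via layer-peeled model: minority collapse in imbalanced training.
PNAS 118, 2021.

\bibitem{GT} M. Gori and A. Tesi. On the problem of local minima in
backpropagation. IEEE Trans.\ Pattern Anal.\ Mach.\ Intell.\ 14, 1992.

\bibitem{HS} D. Holzm\"uller and I. Steinwart. Training two-layer ReLU networks
with gradient descent is inconsistent. JMLR 23, 2022.

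\bibitem{JT} Z. Ji and M. Telgarsky. Gradient descent aligns the layers of deep
linear networks. ICLR, 2019.

\bibitem{Jou} A. Joudaki et al. Barriers for learning in an evolving world:
mathematical understanding of loss of plasticity. ICLR, 2026. arXiv:2510.00304.

\bibitem{KGDJ} J. Kranz, D. Gallon, S. Dereich and A. Jentzen. SAD neural
networks: divergent gradient flows and asymptotic optimality via o-minimal
structures. arXiv:2505.09572.

\bibitem{LSJR} J. Lee, M. Simchowitz, M. Jordan and B. Recht. Gradient descent
only converges to minimizers. COLT, 2016.

\bibitem{LDS} D. Li, T. Ding and R. Sun. On the benefit of width for neural
networks: disappearance of bad basins. arXiv:1812.11039.

\bibitem{Pez} M. Pezeshki et al. Gradient starvation: a learning proclivity in
neural networks. NeurIPS, 2021.

\bibitem{Sh} O. Shamir. Distribution-specific hardness of learning neural
networks. JMLR 19, 2018.

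\bibitem{SB} I. Sprinkhuizen-Kuyper and E. Boers. The local minima of the error
surface of the 2-2-1 XOR network. Ann.\ Math.\ Artif.\ Intell.\ 25, 1999.

\bibitem{SCP} G. \'Swirszcz, W. M. Czarnecki and R. Pascanu. Local minima in
training of neural networks. arXiv:1611.06310.

\bibitem{VBB} L. Venturi, A. Bandeira and J. Bruna. Spurious valleys in
two-layer neural network optimization landscapes. arXiv:1802.06384.

\bibitem{YS} G. Yehudai and O. Shamir. Learning a single neuron with gradient
methods. arXiv:2001.05205.

\end{thebibliography}

\end{document}
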